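# A SHORT PROOF OF THE CONVEX HULL DESCRIPTION OF MIXING SETS LINKED BY A BI-DIRECTED PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Summa and Wolsey studied two mixed-integer sets whose continuous variables are linked by a bi-directed path. They showed that, up to a few explicit inequalities, the convex hull of each is an intersection of convex hulls of mixing sets. We give a short, self-contained proof of both theorems, for real data and with any of the bounds on the path allowed to be absent. The proof rounds the integer variables with a common threshold, chooses the continuous variables by a nearest-point rule, and applies one exchange argument. It needs no extended formulation, no ordering of an objective function and no induction. For the first set, with rational data and finite bounds, we also recover polynomial-time optimization and reduce separation to submodular function minimization.

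**Key words.** Mixed-integer programming, mixing sets, convex hull descriptions, threshold rounding.

**AMS subject classifications.** 90C11, 90C57.

## 1. Introduction.

Many strong formulations in production planning are built from the *mixing set*, in which one continuous variable $s$ and integer variables $x_i$ are subject to the constraints $s\ge x_i+b_i$. Its convex hull was found by Günlük and Pochet [6]. Conforti et al. [2] placed it in the class of *network-dual sets*, defined by bounds on variables and on differences of two variables, and gave an extended formulation for the whole class. Descriptions in the original variables are known only in special cases.

Di Summa and Wolsey [3] settled two cases in which the continuous variables form a path, with lower and upper bounds on consecutive differences. In the first, which models discrete lot-sizing with sales, each node carries a mixing set. In the second, only the last node is linked to integer variables, but from both sides.

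Their proof for the first set fixes an objective function, sorts its coefficients and changes variables accordingly. It obtains an optimal solution with integral $x$ from a theorem of [2]. Three separate arguments, one of them an induction, then show that this solution is feasible, and a second induction deals with negative coefficients. The second set needs a further case analysis. We know of no other proof of these theorems.

The closest later work uses discrete convexity. Kılınç-Karzan et al. [8] study binary mixing sets through submodularity. Yu and Küçükyavuz [13] recover the convex hull of the mixing set from L$^\natural$-convexity, and convexify joint epigraphs of L$^\natural$-convex functions. Their result could replace the appeal to [2], but not the feasibility arguments. Zambelli [14] uses L-convexity to optimize over any network-dual set in strongly polynomial time, and leaves the description of the convex hull open.

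Here we prove both theorems directly. Given a point satisfying the proposed description, we round its integer part with a common threshold. We complete the roundings to feasible points whose average is as near as possible to the given point. If the average is too large on a set $T$ of coordinates, an exchange argument shows that the given point lies outside the convex hull of the mixing set indexed by $T$. Thus only one mixing set is examined at a time. From polyhedral theory we need only that a sum of polyhedra is closed.

The tools have classical sources. Threshold rounding underlies the Lovász extension [9] and its lattice version [11], and is used as a randomized rounding in [1]. Reading a set off the signs of a nearest point is the idea behind Fujishige's minimum-norm base [5]. Our exchange step is of the kind used for polymatroids [4]. The relaxations and the two convex hull statements are those of [3].

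In §2 we prove two short lemmas. The first set is treated in §3 and the second in §4. Some remarks follow in §5.

We write $[n]=\{1,\dots,n\}$, $a(T)=\sum_{k\in T}a_k$ and $a_{1,t}=a([t])$, and $e_k$ denotes the $k$th unit vector. All data are real, except that we allow $l_k=-\infty$ and $u_k=+\infty$ for the bounds $l_k\le u_k$. An inequality with an infinite right-hand side is omitted. This covers the extension to missing bounds described in [3].

## 2. Mixing sets and threshold rounding.

For $\theta\in[0,1)$ put $\lfloor a\rfloor_\theta=\lfloor a+\theta\rfloor$, applied componentwise to vectors. The map $a\mapsto\lfloor a\rfloor_\theta$ is nondecreasing, fixes the integers and commutes with adding an integer. Moreover,

$$\int_0^1\lfloor a\rfloor_\theta\,d\theta=a. \tag{1}$$

For a vector $\bar z$, the step function $\theta\mapsto\lfloor\bar z\rfloor_\theta$ takes finitely many values $z^\nu$, on intervals of lengths $\lambda_\nu>0$. We call the $z^\nu$ the *roundings* of $\bar z$ and the $\lambda_\nu$ their *weights*. By (1), $\bar z$ is the convex combination $\sum_\nu\lambda_\nu z^\nu$. If $\bar z$ satisfies an integer bound on a coordinate, or on a difference of two coordinates, then so does every rounding.

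We write a mixing set as

$$MIX^>=\{(s,x)\in\mathbb R\times\mathbb Z^m: s\ge h(x)\},\qquad h(x)=\max_{i\in I}\,(x_i+b_i),$$

where $\varnothing\ne I\subseteq\{0\}\cup[m]$ and $x_0=0$. The index $0$ represents an optional lower bound on $s$. The *reversed mixing set* $MIX^<$ is obtained by replacing $\ge$ with $\le$ and $\max$ with $\min$.

The following description of the convex hull is known in other forms [6, 10, 13]. We prove it by rounding the variables and the data symmetrically.

**LEMMA 2.1.** *Let $\varphi(x)=\int_0^1h(\lfloor x\rfloor_\theta)\,d\theta$. Then*

$$\operatorname{conv}(MIX^>)=\{(s,x): s\ge\varphi(x)\}.$$

*The same holds for $MIX^<$, with $\le$ in place of $\ge$ and $\min$ in place of $\max$.*

*Proof.* For all $\theta,\eta\in[0,1)$,

$$\Big\lfloor\max_i\big(\lfloor x_i\rfloor_\theta+b_i\big)\Big\rfloor_\eta=\max_i\big(\lfloor x_i\rfloor_\theta+\lfloor b_i\rfloor_\eta\big)=\Big\lfloor\max_i\big(x_i+\lfloor b_i\rfloor_\eta\big)\Big\rfloor_\theta .$$

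Integrating over $\theta$ and $\eta$ and using (1) gives

$$\varphi(x)=\int_0^1\max_i\big(x_i+\lfloor b_i\rfloor_\eta\big)\,d\eta. \tag{2}$$

Hence $\varphi$ is convex. It agrees with $h$ on integer vectors, so $s\ge\varphi(x)$ holds on $\operatorname{conv}(MIX^>)$. Conversely, if $s\ge\varphi(x)$, then $(s,x)$ is the average over $\theta$ of the finitely many points $\big(h(\lfloor x\rfloor_\theta)+s-\varphi(x),\lfloor x\rfloor_\theta\big)$ of $MIX^>$.

For $MIX^<$ the same computation with $\min$ shows that $\varphi$ is concave, and the inequalities are reversed. ∎

A direction $d$ is *feasible* at a point $\sigma$ of a polyhedron $F$ if $\sigma+\varepsilon d\in F$ for all small $\varepsilon>0$.

**LEMMA 2.2.** *Let finitely many nonempty polyhedra $F_\nu\subseteq\mathbb R^\ell$, weights $\lambda_\nu>0$ and a point $\bar\sigma\in\mathbb R^\ell$ be given. There are points $\sigma^\nu\in F_\nu$ such that, with $\sigma^*=\sum_\nu\lambda_\nu\sigma^\nu$, no direction $d$ satisfying $(\sigma^*-\bar\sigma)\cdot d<0$ is feasible at any $\sigma^\nu$ in $F_\nu$.*

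*Proof.* The set $\sum_\nu\lambda_\nu F_\nu$ is a nonempty polyhedron, so it has a point $\sigma^*=\sum_\nu\lambda_\nu\sigma^\nu$ nearest to $\bar\sigma$ in the Euclidean norm. Moving one $\sigma^\nu$ slightly in such a direction $d$ would give a nearer point. ∎

## 3. Mixing sets along a bi-directed path.

### 3.1. The convex hull.

As in [3], we use the differences $\sigma_t=s_t-s_{t-1}$ along the path, where $s_0=0$, as continuous variables. The first set is

$$X:\qquad \sigma_{1,t}\ge x_i^t+b_i^t\quad(t\in[\ell],\ i\in[m_t]),\qquad l\le\sigma\le u,\qquad x\text{ integer}.$$

For $\varnothing\ne T\subseteq[\ell]$, the identity

$$\sigma(T)=\sigma_{1,t}+\sigma(T\setminus[t])-\sigma([t]\setminus T) \tag{3}$$

shows that $X$ is contained in the set

$$X_T:\qquad\begin{aligned}&\sigma(T)\ge x_i^t+b_i^t+l(T\setminus[t])-u([t]\setminus T)\quad(t\in[\ell],\ i\in[m_t]),\\&\sigma(T)\ge l(T),\qquad x\text{ integer}.\end{aligned}$$

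This is a mixing set in the variables $(\sigma(T),x)$. Let $h_T(x)$ be the largest of its right-hand sides, and let $\varphi_T$ be the associated function of Lemma 2.1. Since $\sigma_{1,t}\le u_{1,t}$, the points of $X$ also satisfy

$$Q:\qquad -x_i^t\ge\lceil b_i^t-u_{1,t}\rceil\quad(t\in[\ell],\ i\in[m_t]).$$

**PROPOSITION 3.1** ([3, Proposition 3.1]).

$$\operatorname{conv}(X)=\bigcap_{\varnothing\ne T\subseteq[\ell]}\operatorname{conv}(X_T)\ \cap\ Q\ \cap\ \{(\sigma,x):\sigma\le u\}.$$

For an integer vector $x$, let $F(x)=\{\sigma:(\sigma,x)\in X\}$. If $x$ satisfies $Q$, this polyhedron is nonempty: take $\sigma_k=u_k$ when $u_k$ is finite, and $\sigma_k$ sufficiently large otherwise.

We say that a point of a polyhedron is *blocked on $T$* if none of the directions $-e_r$ and $e_k-e_r$, with $r\in T$ and $k\notin T$, is feasible at it.

**LEMMA 3.2.** *If $T\neq\varnothing$ and $\sigma\in F(x)$ is blocked on $T$, then $\sigma(T)=h_T(x)$.*

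*Proof.* It suffices to find an inequality of $X_T$ that holds with equality. If $\sigma(T)=l(T)$, we have one. Otherwise let $r$ be the largest index in $T$ with $\sigma_r>l_r$.

Call an index $t$ *tight* if $\sigma_{1,t}=x_i^t+b_i^t$ for some $i$. As $-e_r$ is not feasible, some $t\ge r$ is tight. Take the smallest such $t$. By the choice of $r$, we have $\sigma_k=l_k$ for $k\in T\setminus[t]$.

For $k\in[t]\setminus T$, the direction $e_k-e_r$ decreases only the partial sums $\sigma_{1,j}$ with $r\le j<k$, and no such $j$ is tight. Since this direction is not feasible, $\sigma_k=u_k$. Now (3) reads

$$\sigma(T)=x_i^t+b_i^t+l(T\setminus[t])-u([t]\setminus T).$$

The bounds appearing here are coordinates of $\sigma$, hence finite, so the corresponding inequality is present in $X_T$. ∎

*Proof of Proposition 3.1.* The right-hand side is convex and contains $X$. Conversely, let $(\bar\sigma,\bar x)$ belong to it, and let $z^\nu$ be the roundings of $\bar x$, with weights $\lambda_\nu$. They satisfy $Q$, so the polyhedra $F(z^\nu)$ are nonempty. Choose $\sigma^\nu\in F(z^\nu)$ and $\sigma^*$ by Lemma 2.2. Then

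$$(\sigma^*,\bar x)=\sum_\nu\lambda_\nu(\sigma^\nu,z^\nu)\in\operatorname{conv}(X),$$

and it remains to show that $\sigma^*=\bar\sigma$.

Suppose that $\sigma_k^*<\bar\sigma_k$ for some $k$. Since $\bar\sigma_k\le u_k$, some $\sigma^\nu$ has $\sigma_k^\nu<u_k$. Then $e_k$ is feasible at $\sigma^\nu$, contrary to Lemma 2.2.

Suppose that $T=\{k:\sigma_k^*>\bar\sigma_k\}$ is nonempty. For $r\in T$ and $k\notin T$, both $-e_r$ and $e_k-e_r$ have negative inner product with $\sigma^*-\bar\sigma$. Hence every $\sigma^\nu$ is blocked on $T$. As $(\bar\sigma,\bar x)\in\operatorname{conv}(X_T)$, Lemmas 3.2 and 2.1 give

$$\sigma^*(T)=\sum_\nu\lambda_\nu h_T(z^\nu)=\varphi_T(\bar x)\le\bar\sigma(T),$$

which contradicts the definition of $T$. ∎

### 3.2. Optimization and separation.

This subsection is not needed for the convex hull results. Given $p\in\mathbb R^\ell$ and $\alpha\ge0$, put $T_\alpha=\{k:p_k>\alpha\}$. A minimizer $\sigma$ of $p\sigma$ over $F(x)$ is blocked on every $T_\alpha$, and cannot be increased in a coordinate with negative cost. By Lemma 3.2,

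$$\sigma(T_\alpha)=h_{T_\alpha}(x)\ \text{ if }T_\alpha\ne\varnothing,\qquad \sigma_k=u_k\ \text{ if }p_k<0. \tag{4}$$

**COROLLARY 3.3** ([3, Corollary 3.2]). *For rational data and finite bounds, a rational objective $p\sigma+qx$ can be minimized over $X$ in polynomial time. Among the relaxations $X_T$, only the at most $\ell$ with $T=T_\alpha\neq\varnothing$ are needed.*

*Proof.* Relax $X$ to the constraints $Q$, $\sigma\le u$, and $\sigma(T)\ge\varphi_T(x)$ for these sets $T$. By (2), each $\varphi_T$ is a positive combination of polynomially many maxima of affine functions. With one extra variable per maximum, the relaxation is a linear program of polynomial size.

Let $(\bar\sigma,\bar x)$ be feasible for it. For each rounding $z^\nu$ of $\bar x$, let $\sigma^\nu$ minimize $p\sigma$ over the nonempty polytope $F(z^\nu)$. Put $\delta=\bar\sigma-\sum_\nu\lambda_\nu\sigma^\nu$. By (4), $\delta(T_\alpha)\ge0$ for all $\alpha\ge0$, and $\delta_k\le0$ when $p_k<0$. Therefore

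$$p\delta=\int_0^\infty\delta(T_\alpha)\,d\alpha+\sum_{k:\,p_k<0}p_k\delta_k\ge0.$$

So one of the points $(\sigma^\nu,z^\nu)\in X$ is at least as good as $(\bar\sigma,\bar x)$, and it can be found in polynomial time. Thus either both problems are unbounded, or an optimum of the relaxation yields an optimum over $X$. ∎

Di Summa and Wolsey [3, §5] ask for a combinatorial polynomial-time separation algorithm for $\operatorname{conv}(X)$. One follows from the fact that a submodular set function, given by an evaluation oracle, can be minimized by a combinatorial algorithm in strongly polynomial time [7, 12].

**COROLLARY 3.4.** *For rational data and finite bounds, separating a rational point from $\operatorname{conv}(X)$ reduces in polynomial time to minimizing one submodular function on the subsets of $[\ell]$.*

*Proof.* Given $(\bar\sigma,\bar x)$, first check $Q$ and $\bar\sigma\le u$, and assume that they hold. Put $h_\varnothing=\varphi_\varnothing=0$ and $f(T)=\bar\sigma(T)-\varphi_T(\bar x)$, which can be evaluated in polynomial time. By Proposition 3.1 and Lemma 2.1, the point lies in $\operatorname{conv}(X)$ if and only if $\min_T f(T)\ge0$.

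Let $A,B\subseteq[\ell]$, let $z$ be a rounding of $\bar x$, and let $\sigma$ minimize $\sigma(A)+\sigma(B)$ over $F(z)$. For this objective $T_0=A\cup B$ and $T_1=A\cap B$, so (4) gives

$$h_{A\cup B}(z)+h_{A\cap B}(z)=\sigma(A)+\sigma(B)\ge h_A(z)+h_B(z).$$

Averaging over the roundings shows that $f$ is submodular.

If $f(T)<0$, replace each maximum in the formula (2) for $\varphi_T$ by a term that attains it at $\bar x$. This turns $\sigma(T)\ge\varphi_T(x)$ into a valid linear inequality that the point violates. ∎

## 4. A generalized mixing set at the end of a bi-directed path.

The second set of [3] is

$$Y:\qquad x_i+b_i\le\sigma_{1,\ell}\ \ (i\in[m]),\qquad \sigma_{1,\ell}\le y_j+c_j\ \ (j\in[n]),\qquad l\le\sigma\le u,\qquad x,y\text{ integer}.$$

For $\varnothing\ne T\subseteq[\ell]$, it is contained in the mixing set and the reversed mixing set

$$\begin{aligned}Y_T^>:&\qquad\sigma(T)\ge x_i+b_i-u([\ell]\setminus T)\ \ (i\in[m]),\qquad\sigma(T)\ge l(T),\qquad x\text{ integer},\\ Y_T^<:&\qquad\sigma(T)\le y_j+c_j-l([\ell]\setminus T)\ \ (j\in[n]),\qquad\sigma(T)\le u(T),\qquad y\text{ integer}.\end{aligned}$$

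Its points also satisfy, for all $i\in[m]$ and $j\in[n]$,

$$Q':\qquad -x_i\ge\lceil b_i-u_{1,\ell}\rceil,\qquad -y_j\le\lfloor c_j-l_{1,\ell}\rfloor,\qquad y_j-x_i\ge\lceil b_i-c_j\rceil.$$

**PROPOSITION 4.1** ([3, Proposition 4.1]).

$$\operatorname{conv}(Y)=\bigcap_{\varnothing\ne T\subseteq[\ell]}\operatorname{conv}(Y_T^>)\ \cap\bigcap_{\varnothing\ne T\subseteq[\ell]}\operatorname{conv}(Y_T^<)\ \cap\ Q'.$$

*Proof.* The right-hand side is convex and contains $Y$. Let $(\bar\sigma,\bar x,\bar y)$ belong to it, and let $z^\nu=(x^\nu,y^\nu)$ be the roundings of $(\bar x,\bar y)$, with weights $\lambda_\nu$. Put $\beta_\nu=\max_i(x_i^\nu+b_i)$ and $\gamma_\nu=\min_j(y_j^\nu+c_j)$, where $\max\varnothing=-\infty$ and $\min\varnothing=+\infty$.

The roundings satisfy $Q'$, so $\beta_\nu\le u_{1,\ell}$, $l_{1,\ell}\le\gamma_\nu$ and $\beta_\nu\le\gamma_\nu$. Hence the polyhedra

$$F_\nu=\{\sigma:l\le\sigma\le u,\ \beta_\nu\le\sigma_{1,\ell}\le\gamma_\nu\}$$

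are nonempty. Choose $\sigma^\nu\in F_\nu$ and $\sigma^*$ by Lemma 2.2. Then $(\sigma^*,\bar x,\bar y)\in\operatorname{conv}(Y)$, and we show that $\sigma^*=\bar\sigma$.

Suppose that $T=\{k:\sigma_k^*>\bar\sigma_k\}$ is nonempty. As before, each $\sigma^\nu$ is blocked on $T$. Either $\sigma^\nu(T)=l(T)$, or $\sigma_r^\nu>l_r$ for some $r\in T$. In the latter case $\sigma_{1,\ell}^\nu=\beta_\nu$, because $-e_r$ is not feasible, and $\sigma_k^\nu=u_k$ for all $k\notin T$, because $e_k-e_r$ is not feasible. Then $\sigma^\nu(T)=\beta_\nu-u([\ell]\setminus T)$. In both cases $\sigma^\nu(T)$ equals the largest right-hand side of $Y_T^>$ at $x^\nu$. Averaging and applying Lemma 2.1 gives $\sigma^*(T)\le\bar\sigma(T)$, a contradiction.

Suppose that $S=\{k:\sigma_k^*<\bar\sigma_k\}$ is nonempty. Now no direction $e_r$ or $e_r-e_k$, with $r\in S$ and $k\notin S$, is feasible at any $\sigma^\nu$. By the same reasoning, $\sigma^\nu(S)$ equals $u(S)$ or $\gamma_\nu-l([\ell]\setminus S)$, and so it equals the smallest right-hand side of $Y_S^<$ at $y^\nu$. Lemma 2.1 gives $\sigma^*(S)\ge\bar\sigma(S)$, again a contradiction. ∎

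## 5. Concluding remarks and open questions.

The two proofs use the same two properties. Threshold rounding keeps the integer variables feasible, and a point that is blocked on $T$ (or on $T$ in the opposite direction) makes an inequality of a single mixing set tight. Both proofs also produce a convex combination, in which the integer parts are simply the roundings of the given point.

We have not revisited the algorithms for $Y$ in [3, §4], nor the Wagner–Whitin conjecture in [3, §5]. For $X$, Corollary 3.4 relies on general submodular function minimization. It would be interesting to find a direct separation algorithm that exploits the order of the path.
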